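# Exact rank and sparsity thresholds for imitating a dense Gaussian network

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks with low-rank or structured sparse weights can have the same Gaussian Process limit as dense ones, which led Nait Saada, Naderi and Tanner to regard these initializations as equivalent. That limit involves finitely many neurons and inputs at a time. We determine how far the equivalence extends when all neurons of all layers are compared, in total variation, with a dense Gaussian network of the same width $n$. On $n^\alpha$ inputs, $0<\alpha<1$, the critical rank fraction is the first of the numbers $\frac12,\frac23,\frac34,\dots$ that exceeds $\alpha$. Above it, one Pseudo-iid distribution works for every dataset and activation. Below it, no distribution does. On a fixed dataset, rank slightly above $n/2$ can be combined with any fan-in $s\gg\sqrt n$, and both thresholds are optimal.

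## 1 Introduction

A deep network with iid Gaussian weights converges to a Gaussian Process (GP) as its width grows [1]. Nait Saada, Naderi and Tanner [2] state the same limit for a class of dependent weights, called Pseudo-iid, which contains low-rank and block-sparse matrices. They conclude that these cheaper initializations are effectively equivalent to dense ones.

In this paper we ask for a stronger equivalence: no test that sees the entire forward pass should tell the two networks apart. We find the least rank, and the order of the least number of nonzero weights, for which this is possible. The lower bounds hold for arbitrary weight distributions, with no symmetry or moment assumption.

**Why compare entire forward passes?** The GP limit cannot say how much compression is harmless. Keeping only $\log n$ columns of each Gaussian matrix, and rescaling, preserves the limit, although the network then has effective width $\log n$. A total variation bound against the dense network transfers every property of its preactivations, including finite-width fluctuations, and it remains meaningful when the dataset and the depth grow.

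### 1.1 Related work

Quantitative GP approximations are known for Gaussian weights [3, 4] and for general independent weights [5, 6, 7]. These works do not optimize over weight distributions under rank or sparsity constraints.

The closest techniques come from spectrum estimation. Our rank test uses the cycle statistics of Li, Nguyen and Woodruff [8], analysed for non-Gaussian data by Kong and Valiant [9]. Moment matching produces hard instances for sketching Schatten norms in Yang [10], and for quantum spectrum estimation and rank testing in Fanizza, O'Donnell and Wadhwa [11]. There, both ensembles are designed for the proof. Here one of them must be the square Gaussian matrix, and the object is the exact rank at which it can be imitated. Our exponents also occur among the Wishart phase transitions of Chételat and Wells [12].

We borrow three further ideas: the classical bound on an atom by the Christoffel function, Hermite expansions for hidden non-Gaussian directions [13], and the use of permanents for permutation mixtures [14]. To our knowledge, neither threshold below was previously known.

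### 1.2 Organization of the paper

Section 2 states the results. Section 3 gives examples and consequences, and Section 4 concludes. The proofs are in Appendices A–C, with supporting lemmas in Appendix D. They do not rely on the limit theorems of [2].

## 2 Indistinguishability from the dense network

For inputs $x_1,\dots,x_P\in\mathbb R^{N_0}$, consider the width-$n$ network
$$h^{(1)}(x)=\sigma_WW^{(1)}x+b^{(1)},\qquad h^{(\ell)}(x)=\sigma_WW^{(\ell)}\phi(h^{(\ell-1)}(x))+b^{(\ell)},\quad 2\le\ell\le L+1.$$
Here $\sigma_W>0$, the entries of $W^{(1)}$ are iid $\mathcal N(0,1/N_0)$, and the biases are iid $\mathcal N(0,\sigma_b^2)$. The activation $\phi$ is continuous and grows at most linearly. The matrices $W^{(2)},\dots,W^{(L+1)}$ are copies of a random $n\times n$ matrix $W$, which we call the *scheme*. All layers and biases are independent. The *dense* scheme $G$ has iid $\mathcal N(0,1/n)$ entries.

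We regard $h^{(\ell)}$ as an $n\times P$ matrix. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

**Definition 1 (Discrepancy).** $\Delta_n$ is the total variation distance between the laws of $(h^{(1)},\dots,h^{(L+1)})$ under $W$ and under $G$.

**Definition 2 (Pseudo-iid [2]).** A sequence of schemes is Pseudo-iid if

- (i) its rows and its columns are exchangeable;
- (ii) its entries are centered and uncorrelated, with variance $1/n$;
- (iii) $\mathbb E|\sum_ka_kW_{ik}|^8\le K|a|^8n^{-4}$ for all $a\in\mathbb R^n$;
- (iv) $n^2\,\mathbb E[W_{ak}W_{bk}W_{ck'}W_{dk'}]\to\delta_{ab}\delta_{cd}$ for $k\ne k'$.

We read (iii) as an upper bound, which is how it is verified in [2, Appendix D].

### 2.1 The threshold for low-rank networks

**Theorem 1 (Rank staircase).** *Fix an integer $j\ge1$ and $\delta>0$.*

*(a) For all large $n$ there is a Pseudo-iid scheme with $\operatorname{rank}W\le(\frac j{j+1}+\delta)n$ almost surely such that*
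$$\Delta_n\le C(j,\delta)\,\frac{L\,P^{j+1}}{n^j}$$
*for every choice of $L,P,N_0,\phi,\sigma_W,\sigma_b$ and inputs.*

*(b) Let $\phi$ be nonconstant, let $\sigma_b=0$, and take $P=P_n$ orthogonal inputs of norm $\sqrt{N_0}$, where $N_0\ge P$. Let $W$ be any scheme with $\operatorname{rank}W\le(\frac j{j+1}-\delta)n$ almost surely. If $P/n^{1-1/j}\to\infty$, then $\Delta_n\to1$. If only $P\ge\max(4,cn^{1-1/j})$ for some $c>0$, then $\liminf\Delta_n>0$.*

At fixed depth, the two parts determine the critical rank for every exponent, including the jump points.

| $P=n^\alpha$ | $0<\alpha<\frac12$ | $\frac12\le\alpha<\frac23$ | $\frac23\le\alpha<\frac34$ | $\frac{j-1}j\le\alpha<\frac j{j+1}$ |
|---|---|---|---|---|
| critical rank | $n/2$ | $2n/3$ | $3n/4$ | $jn/(j+1)$ |

The reason is that $n^{1-2/k}$ inputs are what it takes to see the $k$-th spectral moment of $W^\top W$. A law on $[0,\infty)$ with the first $2j$ Marchenko–Pastur moments has mass at most $1/(j+1)$ at zero. Matching moment $2j+1$ as well costs arbitrarily little of this mass.

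### 2.2 The threshold for sparse networks

Let $\operatorname{nnz}(W)$ be the number of nonzero entries of $W$.

**Theorem 2 (Square-root fan-in).** *Fix $\phi,\sigma_W,\sigma_b$ and $L$.*

*(a) Let $\delta>0$, and let $s=s_n\le n$ be integers with $s/\sqrt n\to\infty$. For large $n$ there is a randomly permuted block-diagonal scheme, with blocks of size at most $s$ and rank at most $(\frac12+\delta)n$, such that $\Delta_n\to0$ on every fixed finite set of inputs.*

*(b) If $\phi$ is not affine, there are $16$ fixed inputs in $\mathbb R^{16}$ on which $\Delta_n\to0$ forces $\operatorname{nnz}(W)/n^{3/2}\to\infty$ in probability, whatever the scheme.*

The constant $\frac12$ is optimal by Theorem 1(b) with $j=1$ and $P=4$. One scheme therefore reaches both thresholds.

## 3 The thresholds in practice

### 3.1 Examples

**Low-rank weights.** For the dense scheme, $n^{-1}\operatorname{tr}(W^\top W)^2\to2$. The limit is $1$ for orthogonal weights, and $1+1/\rho$ for the Gaussian low-rank scheme of [2] with rank $\rho n$. By (4) below, both have $\Delta_n\to1$ in the setting of Theorem 1(b) once $P\to\infty$, for every $\rho<1$. The singular values must therefore be redesigned. The extremal spectra of $W^\top W$ for the first two steps are $\frac12\delta_0+\frac12\delta_2$ and $\frac13\delta_0+\frac12\delta_1+\frac16\delta_3$.

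**Structured sparse weights.** With fan-in $s$, conditions (i)–(ii) and Hölder's inequality give $\mathbb EW_{11}^8\ge(n/s)^3n^{-4}$. Condition (iii) thus restricts [2] to $s\ge cn$, whereas Theorem 2 allows any $s\gg\sqrt n$.

**Why Theorem 2 fixes the inputs.** Take ReLU, no biases, and the inputs $e_1$ and $e_1\pm e_2/n$. The second difference of a first-layer activation is proportional to $(|u_2|/n-|u_1|)_+$, with $u_1,u_2$ independent standard Gaussians. With probability bounded below, it is nonzero at exactly one neuron. The second difference of $h^{(2)}$ is then a multiple of a uniformly random column of $W$. So a positive fraction of zero weights can never be hidden uniformly over inputs, in contrast with Theorem 1(a).

### 3.2 Implications

**Bayesian networks.** Generate labels from any likelihood that depends on the preactivations. The two joint laws of preactivations and labels are at distance $\Delta_n$. Hence the two posteriors on preactivations are within $2\Delta_n$, on average over labels drawn from the dense model.

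**Signal propagation.** For bounded $P$, rank $(\frac23+\delta)n$ reproduces the dense forward pass up to depth $o(n^2)$. This holds on and off the Edge of Chaos, and it includes depths proportional to the width.

## 4 Conclusion

Low-rank and sparse networks can imitate the whole forward pass of a dense one, and Theorems 1 and 2 locate exactly where this stops being possible. The sparsity threshold for growing datasets in general position remains open. So do both thresholds for an observer who also sees backpropagated gradients.

## A Proof of Theorem 1(a): the low-rank construction

Let $\mu$ be the Marchenko–Pastur law on $[0,4]$, the limiting spectrum of $G^\top G$. It is the law of the square of a standard semicircular variable. Its orthonormal polynomials are therefore $\pi_k(x)=\mathsf U_{2k}(\sqrt x/2)$, where $\mathsf U$ denotes Chebyshev polynomials of the second kind, and $\pi_k(0)=(-1)^k$. By Cauchy–Schwarz,
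$$u(0)^2\le(j+1)\int u^2\,d\mu\qquad\text{whenever }\deg u\le j.\tag{1}$$
Put $m=2j+1$, $\gamma(x)=(x,\dots,x^m)$ and $\mathbf c=\int\gamma\,d\mu$.

### A.1 Step 1: Reduction to one Gram matrix

For a deterministic matrix $Z$, let $\mathfrak d(Z)=d_{TV}(WZ,GZ)$. Changing the layers from $G$ to $W$ one at a time, starting with the last, gives
$$\Delta_n\le\sum_{\ell=1}^L\mathbb E\,\mathfrak d\big(\phi(h^{(\ell)})\big),\tag{2}$$
where the expectations are taken in the dense network.

Let the columns of $Q\in\mathbb R^{n\times p}$, $p\le P$, be an orthonormal basis of the column space of $Z$. Then $\mathfrak d(Z)\le\mathfrak d(Q)$. If $W$ is invariant under left multiplication by orthogonal matrices, then $WQ$ is distributed as an independent uniform frame times $(Q^\top W^\top WQ)^{1/2}$, and the same holds for $G$. It suffices to construct such a $W$ with
$$d_{TV}(Q^\top W^\top WQ,\ Q^\top G^\top GQ)\le Cp^{j+1}/n^j.\tag{3}$$

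### A.2 Step 2: Moving eigenvalues to zero

Choose a positive rational $\theta$ with $\frac1{j+1}-\frac\delta3<\theta<\frac1{j+1}$. Take $g_0,\eta,\Lambda$ from Lemma 1, with $\Lambda\ge5$.

Split $G$ into its first $N=\lceil\varepsilon n\rceil$ rows $G_1$ and the remaining rows $G_0$. Let $d_1,\dots,d_{n-N}$ be the eigenvalues of $G_0G_0^\top$. Let $\Omega$ be the event that all $d_i\le5$ and the average of the $\gamma(d_i)$ is within $\eta/2$ of $\mathbf c$.

Fix $\varepsilon<\delta/3$ so small that the Marchenko–Pastur limit of this average is within $\eta/4$ of $\mathbf c$. Gaussian concentration for the operator norm and the normalized Schatten norms of $G_0$ gives $\mathbb P(\Omega^c)\le e^{-cn}$ for large $n$.

Call a group of $g$ eigenvalues *good* if the average of $\gamma$ over it is within $\eta$ of $\mathbf c$. On $\Omega$, a uniformly random group is bad with probability $O(1/g)$, by Chebyshev's inequality. Fix a multiple $g$ of $g_0$ that makes this probability at most $\delta/4$. We can then order the eigenvalues so that at least a fraction $1-\delta/4$ of the $\lfloor(n-N)/g\rfloor$ consecutive groups are good.

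By Lemma 1, each good group can be replaced by $g$ numbers in $[0,\Lambda]$ with the same first $m$ power sums and at least $\theta g$ zeros. Call the resulting list $(d_i')$. For large $n$, its number of zeros is at least
$$\theta(1-\delta/4)(n-N-g)\ge\big(\tfrac1{j+1}-\delta\big)n.$$

Let $v_1,\dots,v_{n-N}$ be an independent uniform orthonormal frame in $\mathbb R^n$. On $\Omega$, set
$$A=G_1^\top G_1+\sum_id_i'\,v_iv_i^\top.$$
Off $\Omega$, let $A$ be a uniform projection of rank $\lfloor n/2\rfloor$, scaled to have trace $|G|^2$. Finally, let $W=OA^{1/2}$ with $O$ an independent Haar orthogonal matrix. This scheme has the required rank.

### A.3 Step 3: Replacing one group at a time

The matrix $G_1^\top G_1+\sum_id_iv_iv_i^\top$ has the law of $G^\top G$. Fix a spectrum in $\Omega$ and pass from $d$ to $d'$ one group at a time.

At each step, condition on the $v_i$ outside the current group. The $g$ vectors of the group then form a uniform frame in a fixed subspace of dimension $N+g$. Let $\xi\in\mathbb R^{g\times p}$ have rows $\sqrt n\,v_i^\top Q$, and let $X=\sqrt n\,G_1Q$. Then $X$ is standard Gaussian and independent of $\xi$. After multiplying by $n$ and removing a common fixed summand, the two Gram matrices are
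$$X^\top X+\xi^\top D\xi\qquad\text{and}\qquad X^\top X+\xi^\top D'\xi,$$
where the diagonal matrices $D,D'$ hold the old and new group.

The rows of $\xi$ are exchangeable. A uniform unit vector $v$ in a $k$-dimensional subspace satisfies $\mathbb Ee^{\langle v,w\rangle}\le e^{|w|^2/2k}$. Hölder's inequality over the $g$ rows gives $\mathbb Ee^{\langle T,\xi\rangle}\le e^{g|T|^2/2\varepsilon}$.

By Lemma 2, each step costs at most $C(p/n)^{j+1}$ in total variation. There are at most $n$ steps. Adding $\mathbb P(\Omega^c)$ proves (3).

### A.4 Step 4: The Pseudo-iid conditions

The law of $W$ is invariant under orthogonal maps on both sides, and $\mathbb E|W|^2=\mathbb E|G|^2=n$. This gives (i) and (ii).

Since $\|A\|\le3\|G\|^2+\Lambda$ and the rows of $O$ are uniform unit vectors,
$$\mathbb E\Big|\sum_ka_kW_{ik}\Big|^8\le105\,n^{-4}|a|^8\,\mathbb E\|A\|^4\le K|a|^8n^{-4}.$$
This is (iii).

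By (3), any two columns of $\sqrt nW$ are within $O(1/n)$ of standard Gaussian columns in total variation. Products of four of their entries are bounded in $L^2$ by (iii), so their expectations converge. This gives (iv). ∎

## B Proof of Theorem 1(b): the rank lower bound

We use hypercontractivity in the following form [15, Section 3]. If $f$ is a polynomial of degree at most $d$ in iid random vectors with all moments finite, then $\|f\|_{L^r}\le C\|f\|_{L^2}$, where $C$ depends only on $d$, $r$ and their law. (Expand $f$ multilinearly in the orthonormal polynomials of each vector.)

### B.1 Step 1: The second layer reveals spectral moments

The entries of $h^{(1)}$ are iid. For $a\le p=\lfloor P/2\rfloor$, let $y_a$ be $\phi(h^{(1)}(x_{2a-1}))-\phi(h^{(1)}(x_{2a}))$, scaled to have entries of variance one. These vectors have iid centered entries, and each $Wy_a$ is a linear function of $h^{(2)}$.

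Put $A=W^\top W$ and $\tau_k=n^{-1}\operatorname{tr}A^k$. For $1\le k\le2j$, let $U_k$ be the average, over tuples of distinct indices, of
$$n^{-1}\prod_{t=1}^ky_{a_t}^\top Ay_{a_{t+1}},\qquad a_{k+1}=a_1.$$
This is a function of $h^{(2)}$. We claim that
$$\mathbb E[U_k\mid W]=\tau_k,\qquad\operatorname{Var}(U_k\mid W)\le C\tau_k^2\sum_{r=1}^k\big(n^{1-1/j}/p\big)^r.\tag{4}$$
This is a version of the bound in [9], and we include its short proof.

The mean follows from $\mathbb Ey_ay_a^\top=I$. Disjoint tuples have zero covariance, and a fraction $O(p^{-r})$ of the pairs of tuples share $r\ge1$ indices. Integrating out the unshared vectors turns each of the two products into one of the form
$$n^{-1}\prod_{t=1}^ry_{a_t}^\top A^{e_t}y_{a_{t+1}},\qquad a_{r+1}=a_1,\quad e_t\ge1,\quad\textstyle\sum_te_t=k.$$
For $r=1$, its second moment is at most $C\tau_k^2$, because $A\succeq0$. For $r\ge2$, Hölder's inequality and hypercontractivity bound it by $Cn^{-2}\prod_t\operatorname{tr}A^{2e_t}$. Since
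$$\operatorname{tr}A^{2e}\le n^{(1-2e/k)_+}(\operatorname{tr}A^k)^{2e/k},$$
this is at most $C\tau_k^2n^{r(1-1/j)}$. Cauchy–Schwarz now gives (4).

### B.2 Step 2: The moments bound the rank

Let $q=\frac1{j+1}\sum_{k=0}^j(-1)^k\pi_k$, so that $q(0)=1$ and $\int q^2d\mu=\frac1{j+1}$. Write $q^2=\sum_{k=0}^{2j}c_kx^k$, and set $U_0=\tau_0=1$. The rank assumption gives
$$\sum_kc_k\tau_k=n^{-1}\operatorname{tr}q(A)^2\ge n^{-1}\dim\ker A\ge\tfrac1{j+1}+\delta.\tag{5}$$
Thus $(\tau_k)_{k\le2j}$ stays a fixed distance from the moment vector of $\mu$.

If $P/n^{1-1/j}\to\infty$, then (4) gives $U_k=\tau_k(1+o_{\mathbb P}(1))$ for every scheme. So $(U_k)$ lies in a small fixed neighbourhood of that moment vector with probability tending to $1$ under $G$ and to $0$ under $W$. Hence $\Delta_n\to1$.

Now assume only $P\ge\max(4,cn^{1-1/j})$, and suppose that $\Delta_n\to0$ along a subsequence. By (4), $\mathbb E[U_k^2\mid W]\le C\tau_k^2$. In particular, the $U_k$ are bounded in $L^2$ in the dense network. The Paley–Zygmund inequality gives $\mathbb P(U_{2j}\ge\tau_{2j}/2\mid W)\ge c'>0$, so $\tau_{2j}$ is tight by Lemma 4(i).

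Let $T=\sum_kc_kU_k-\frac1{j+1}$. Then $\mathbb E[T^2\mid W]\le C(1+\tau_{2j}^2)$ is tight, the mean of $T$ in the dense network tends to $0$, and $\mathbb E[T\mid W]\ge\delta$ by (5). This contradicts Lemma 4(ii). ∎

## C Proof of Theorem 2: sparse networks

### C.1 Step 1: The construction

Split $n$ into $\lceil n/s\rceil$ nearly equal block sizes $s_k\in[s/3,s]$. Let $S$ be block-diagonal with independent blocks of iid $\mathcal N(0,1/s_k)$ entries, with its rows and columns then permuted uniformly and independently. Define $W$ in the same way, using blocks from Appendix A with $j=1$. It has the required rank and block size.

Conditioning on the permutations and applying (3) to each block gives $d_{TV}(WZ,SZ)\le CP^2n/s^2$. With $Q$ as in A.1 and $Q_i$ its rows, put $\lambda(Z)=n\sum_i|Q_i|^4$. Lemma 3 then gives
$$\mathfrak d(Z)\le\min\big\{1,\ CP^2n/s^2+C\lambda(Z)\sqrt n/s\big\}.$$
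By (2), part (a) follows once $\lambda(\phi(h^{(\ell)}))$ is shown to be tight in the dense network.

### C.2 Step 2: Tightness of $\lambda$

Given the preceding layers, the rows of $h^{(\ell)}$ are iid $\mathcal N(0,K_n)$. We show by induction that $K_n$ converges in probability to a deterministic $K$, and that $\operatorname{ran}K_n\subseteq\operatorname{ran}K$ almost surely. For $\ell=1$, $K_n$ is constant.

Let $Z=\phi(h^{(\ell)})$ have rows $z_i$, and let $M=\mathbb E\,\phi(u)\phi(u)^\top$ with $u\sim\mathcal N(0,K)$. If $Ma=0$, then $a\cdot\phi(u)=0$ on all of $\operatorname{ran}K$, by continuity. Hence $z_i\in\operatorname{ran}M$.

Linear growth and the conditional Chebyshev and Markov inequalities show that $Z^\top Z/n\to M$ in probability and that $n^{-1}\sum_i|z_i|^4$ is tight. The next covariance is $\sigma_b^2\mathbf 1\mathbf 1^\top+\sigma_W^2Z^\top Z/n$, so both induction hypotheses pass to it.

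With probability tending to one, $Z^\top Z\succeq cnI$ on $\operatorname{ran}M$. On this event $|Q_i|^2=z_i^\top(Z^\top Z)^+z_i\le|z_i|^2/(cn)$. Thus $\lambda(Z)$ is tight, which proves (a).

### C.3 Step 3: A feature that detects sparsity

Let $b\sim\mathcal N(0,\sigma_b^2)$ and $f_b(u)=\phi(\sigma_Wu+b)$. Let $a_k(b)=\mathbb E_u[f_b(u)\mathrm{He}_k(u)]$, with $u$ standard Gaussian. Since $\phi$ is not affine, $\mathbb Ea_k(b)^4>0$ for some $k\ge2$.

Take standard Gaussians $u_1,\dots,u_4$ with correlation matrix $R$. Let $J(R)$ be the expectation over $b$ of the conditional joint cumulant of $f_b(u_1),\dots,f_b(u_4)$. Differentiating the Gaussian density in $R_{ii'}$ is the same as applying $\partial_{u_i}\partial_{u_{i'}}$. Therefore
$$\partial_{R_{12}}\,\partial_{R_{34}}\,\partial_{R_{23}}^{k-1}\,\partial_{R_{41}}^{k-1}J\,\big|_{R=I}=\mathbb Ea_k(b)^4>0.$$
Only the full moment contributes here, because every other term of the moment–cumulant formula is independent of at least one of these four correlations.

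So $J(R)\ne0$ for some $R$. By polarization, some real linear combination $F$ of the $f_b(u_i)$ has $\mathbb E\,\kappa_4(F\mid b)\ne0$, where $\kappa_4$ is the fourth cumulant.

Choose four vectors with Gram matrix $16R$, and place copies of them in four orthogonal subspaces of $\mathbb R^{16}$. These are the inputs. Each first-layer neuron yields copies $F_1,\dots,F_4$ of $F$, which are iid given its bias. The variable $F_1-F_2+\mathrm i(F_3-F_4)$, taken over all neurons, defines a vector $\zeta\in\mathbb C^n$ with iid entries and
$$\mathbb E\zeta_1=\mathbb E\zeta_1^2=0,\qquad\kappa:=\mathbb E\zeta_1^4=4\,\mathbb E\,\kappa_4(F\mid b)\ne0.$$
The coefficients of the sixteen activations sum to zero, so $b^{(2)}$ cancels and $W\zeta$ is a linear function of $h^{(2)}$.

### C.4 Step 4: The lower bound

Assume $\Delta_n\to0$, and define
$$T=\frac1{\kappa\sqrt n}\operatorname{Re}\sum_i(W\zeta)_i^4,\qquad\text{so that}\qquad\mathbb E[T\mid W]=\frac1{\sqrt n}\sum_{i,k}W_{ik}^4\ge0.$$
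In the dense network, $\mathbb ET=3/\sqrt n$. There, given $\zeta$, the terms $(G\zeta)_i^4$ are iid with mean $3(n^{-1}\sum_k\zeta_k^2)^2$. Hence
$$\mathbb ET^2\le C+Cn\,\mathbb E\Big|n^{-1}\sum_k\zeta_k^2\Big|^4=O(1).$$

For any scheme, hypercontractivity and Paley–Zygmund give $\mathbb P(T^2\ge\frac14\mathbb E[T^2\mid W]\mid W)\ge c$. The two parts of Lemma 4 now yield $\sum_{i,k}W_{ik}^4=o_{\mathbb P}(\sqrt n)$.

Next, $|W\zeta|^2/(n\mathbb E|\zeta_1|^2)\to1$ in probability, since this holds for $G$. Its mean given $W$ is $|W|^2/n$, so Markov's inequality forces $\mathbb P(|W|^2\le n/4)\to0$. Cauchy–Schwarz gives $\operatorname{nnz}(W)\ge|W|^4/\sum_{i,k}W_{ik}^4$, which proves (b). ∎

## D Lemmas used in the proofs of Theorems 1 and 2

**Lemma 1 (Room for zeros).** *Let $m,\gamma,\mathbf c$ be as in Appendix A, and let $\theta\in(0,\frac1{j+1})$ be rational. There are an integer $g_0$ and constants $\eta,\Lambda>0$ with the following property. For every multiple $g$ of $g_0$, every vector within $\eta$ of $\mathbf c$ equals $g^{-1}\sum_i\gamma(d_i')$ for some measurably chosen $d'\in[0,\Lambda]^g$ with at least $\theta g$ zeros.*

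*Proof.* We first show that $a=\mathbf c/(1-\theta)$ is interior to $\mathcal C=\operatorname{conv}\gamma([0,\infty))$. Otherwise, a separating hyperplane gives a nonzero polynomial $f$ of degree at most $2j+1$, nonnegative on $[0,\infty)$, with $\int f\,d\mu\le\theta f(0)$. Such a polynomial has the form $\sum u_i^2+x\sum w_i^2$, with all degrees at most $j$. By (1), $f(0)\le(j+1)\int f\,d\mu$. This is a contradiction, since $\int f\,d\mu>0$ and $\theta(j+1)<1$.

The map $(x_1,\dots,x_m)\mapsto m^{-1}\sum\gamma(x_i)$ has nonzero Vandermonde Jacobian at $(1,\dots,m)$. It therefore has a bounded continuous inverse, with positive coordinates, on some closed ball $B(a_0,r)$.

For small rational $t>0$, the point $(a-ta_0)/(1-t)$ lies in $\mathcal C$. Approximate it within $tr/2$ by a finite convex combination $a_1$ of points $\gamma(x)$ with rational weights. Then
$$B(a,tr/2)\subseteq(1-t)a_1+tB(a_0,r).$$
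Multiply by $1-\theta$ and give weight $\theta$ to $\gamma(0)=0$. All the weights are fixed rationals, and we take $g_0$ to be a common denominator. ∎

**Lemma 2 (Replacement).** *Let $\xi\in\mathbb R^{g\times p}$ have exchangeable rows and satisfy $\mathbb Ee^{\langle T,\xi\rangle}\le e^{\nu|T|^2}$ for all $T$. Let $X\in\mathbb R^{N\times p}$ be an independent standard Gaussian matrix. Let $D,D'$ be diagonal with entries in $[0,\Lambda]$ and $\operatorname{tr}D^k=\operatorname{tr}D'^k$ for $k\le m$. Then*
$$d_{TV}\big(X^\top X+\xi^\top D\xi,\ X^\top X+\xi^\top D'\xi\big)\le C(g,m,\nu,\Lambda)\,(p/N)^{(m+1)/2}.$$

*Proof.* We may assume $1\le p\le cN$ for a small constant $c$. In particular, $N$ is large.

*Truncation.* Integrating the hypothesis against a Gaussian $T$ gives
$$\mathbb Ee^{u|\xi|^2}\le(1-4\nu u)^{-gp/2}\le e^{4\nu gpu},\qquad0\le u\le1/(8\nu).\tag{6}$$
Put $t_1=\min(\frac12,\frac1{6\nu\Lambda})$ and $\beta=t_1^2/(16\Lambda)$. By (6), $\mathbb P(|\xi|^2>\beta N)\le e^{-c'N}\le\frac12$. We condition on $|\xi|^2\le\beta N$. This preserves exchangeability and changes the distance by at most $2e^{-c'N}$.

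Let $Y=D^{1/2}\xi$ and $H=O\binom XY$, where $O$ is an independent Haar matrix in $O(N+g)$. Then $H^\top H=X^\top X+\xi^\top D\xi$, so it suffices to compare the laws of $H$ for $D$ and $D'$.

For a random array $Z$, write $w_k(Z)=\sum_{|\alpha|=k}(\mathbb E\,\mathsf h_\alpha(Z))^2$, where $\mathsf h_\alpha$ are the orthonormal Hermite polynomials.

*Low degrees agree.* Averaging a polynomial of degree at most $2m+1$ over $O$ gives a polynomial of degree at most $m$ in $H^\top H$, by the first fundamental theorem for the orthogonal group. Its expectation is a polynomial of degree at most $m$ in the entries of $D$. By exchangeability this polynomial is symmetric, so it depends only on the first $m$ power sums. The two laws of $H$ thus have the same Hermite coefficients up to degree $2m+1$.

*Rotation damps high degrees.* Let $V$ consist of the last $g$ columns of $O$. Integrating out $X$ gives
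$$\mathbb Ee^{\langle T,H\rangle-|T|^2/2}=\mathbb Ee^{\langle V^\top T,Y\rangle-|V^\top T|^2/2}.$$
Define symmetric tensors $B_k$ by $\mathbb Ee^{\langle T',Y\rangle-|T'|^2/2}=\sum_k\langle B_k,T'^{\otimes k}\rangle/\sqrt{k!}$. Then $|B_k|^2=w_k(Y)$, and the corresponding tensor for $H$ is $\mathbb E(V\otimes I_p)^{\otimes k}B_k$.

Let $V'$ be an independent copy of $V$, and put $\rho=\|V^\top V'\|$. Then
$$w_k(H)=\mathbb E\big\langle B_k,(V^\top V'\otimes I_p)^{\otimes k}B_k\big\rangle\le w_k(Y)\,\mathbb E\rho^k.\tag{7}$$

*The weights of $Y$.* For $0\le t<1$, put $\psi(t)=-\log(1-t^2)\ge t^2$. With $Y'$ an independent copy of $Y$, Mehler's formula gives
$$\Phi(t):=\sum_kw_k(Y)t^k=e^{gp\psi(t)/2}\,\mathbb E\exp\frac{2t\langle Y,Y'\rangle-t^2(|Y|^2+|Y'|^2)}{2(1-t^2)}.$$

For $t\le t_1$, drop the negative term and remove the conditioning, at the cost of a factor $4$. The hypothesis, followed by (6) with $u=4\nu\Lambda^2t^2$, gives $\Phi(t)\le4e^{Cp\psi(t)}$.

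For $t\ge t_1$, the fraction is at most $(|Y|^2+|Y'|^2)/4\le\Lambda\beta N/2\le N\psi(t)/32$.

Since $p\le cN$, we obtain $\Phi(t)\le4e^{N\psi(t)/16}$ for all $t$. We also have $\Phi(t_0)\le C$ at $t_0=t_1/\sqrt p$. The coefficients of $\Phi$ are nonnegative, so
$$\sum_{k\ge2m+2}w_k(Y)t^k\le\Big(\frac t{t_0}\Big)^{2m+2}\Phi(\max(t,t_0))\le C(p\psi(t))^{m+1}e^{N\psi(t)/16}\le C\Big(\frac pN\Big)^{m+1}(1-t^2)^{-N/8}.\tag{8}$$

*Averaging over $\rho$.* We have $1-\rho^2\ge\det(I-V'^\top VV^\top V')$. This determinant has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\frac{N-i+1}2,\frac g2)$ variables, $i=1,\dots,g$ [16]. The moment of order $-N/8$ of each factor tends to $(4/3)^{g/2}$. Hence $\mathbb E(1-\rho^2)^{-N/8}\le C$, and (7) and (8) give
$$\sum_{k\ge2m+2}w_k(H)\le C(p/N)^{m+1}.$$

The Hermite series of $H$ therefore converges in Gaussian $L^2$. Its sum is the density of $H$ relative to the Gaussian measure, because the two have the same Laplace transform. The same holds for $D'$. The two densities agree up to degree $2m+1$, so their $L^2$ distance, and hence their $L^1$ distance, is at most $C(p/N)^{(m+1)/2}$. ∎

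**Lemma 3 (Permuted blocks).** *Let $S$ be as in C.1, with $s\ge\sqrt n$. If $Q$ has orthonormal columns and $\lambda=n\sum_i|Q_i|^4$, then $d_{TV}(SQ,GQ)\le C\lambda\sqrt n/s$.*

*Proof.* Condition on the column permutation, and let $I_k$ be the set of columns read by block $k$. Then $\sqrt nSQ$ is a uniformly shuffled list of independent rows, of which $s_k$ have law $\mathcal N(0,I+E_k)$, where
$$I+E_k=\frac n{s_k}\sum_{i\in I_k}Q_i^\top Q_i.$$
Note that $\sum_ks_kE_k=0$. The variance bound for sampling without replacement gives $\mathbb E|E_k|^2\le\lambda/s_k$. So $\Gamma=\sum_k|E_k|^2$ has mean at most $6\lambda n/s^2$.

Suppose $\Gamma\le\frac14$. Relative to $\mathcal N(0,I)$, the densities of $\mathcal N(0,I+E_k)$ and $\mathcal N(0,I+E_l)$ have inner product $F_{kl}=\det(I-E_kE_l)^{-1/2}$, and
$$F_{kl}^2\le1+\operatorname{tr}E_kE_l+C|E_k|^2|E_l|^2.$$

We use the inequality $|\operatorname{perm}M|/n!\le\prod_i(n^{-1}\sum_{i'}M_{ii'}^2)^{1/2}$, valid for every real $n\times n$ matrix [17]. Let $k(i)$ be the block of row $i$ before shuffling. The $\chi^2$-divergence from the standard Gaussian matrix satisfies
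$$1+\chi^2=\frac{\operatorname{perm}(F_{k(i)k(i')})}{n!}\le\prod_i\Big(1+C|E_{k(i)}|^2\frac{s\Gamma}n\Big)^{1/2}\le e^{Cs^2\Gamma^2/n}.$$
The trace terms cancel because $\sum_ls_lE_l=0$.

The conditional total variation distance is therefore at most $Cs\Gamma/\sqrt n$. This bound is trivial when $\Gamma>\frac14$, since $s\ge\sqrt n$. Taking expectations finishes the proof. ∎

**Lemma 4 (Transfer of conditional moments).** *Suppose $\Delta_n\to0$. Let $T=T_n$ be a function of the preactivations, and let $T^*$ be the same function in the dense network, with $\mathbb E(T^*)^2\le B^2$.*

*(i) If $u=u(W)\ge0$ and $\mathbb P(|T|\ge u\mid W)\ge c>0$, then $u$ is tight.*

*(ii) If $\mathbb E[T^2\mid W]$ is tight, $\mathbb E[T\mid W]\ge0$ and $\mathbb ET^*\to0$, then $\mathbb E[T\mid W]\to0$ in probability.*

*Proof.* For (i), $c\,\mathbb P(u>M)\le\mathbb P(|T|>M)\le B^2/M^2+\Delta_n$.

For (ii), fix $\eta>0$ and choose $M$ so that $\mathcal E=\{\mathbb E[T^2\mid W]\le M\}$ has probability at least $1-\eta$ for large $n$. Couple $(W,T)$ with $T^*$ so that $\mathbb P(T\ne T^*)\le\Delta_n$. By Cauchy–Schwarz,
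$$\big|\mathbb E[T\mathbf 1_{\mathcal E}]-\mathbb ET^*\big|\le(\sqrt M+B)\sqrt{\Delta_n}+B\sqrt\eta.$$
Markov's inequality gives $\limsup\mathbb P(\mathbb E[T\mid W]>t)\le\eta+B\sqrt\eta/t$ for every $t>0$. Letting $\eta\to0$ proves the claim. ∎
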